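# On the Geometry Behind Nonparametric Pairwise Similarity: Connecting Clustering to Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

For data with a smooth density, the error of the plug-in classifier is bounded by the cut of a density-normalized Gaussian similarity. We ask the converse question: what does the validity of this bound say about the data? For Ahlfors regular distributions of dimension $s$ in $\mathbb R^d$, we identify the term missing from the bound and show that it can tend to zero only if $s$ is an integer. When $s=d-1$, validity with remainder $\omega(h)$ forces the data onto countably many Lipschitz hypersurfaces if and only if $\int_0^1\omega(h)\,dh/h<\infty$. In higher codimension, the bound holds with remainder $O(h)$ on distributions that give no mass to any $s$-dimensional Lipschitz surface. Behind this answer are characterizations of rectifiability and uniform rectifiability that never compare two different scales. Unlike the classical density criteria, they hold in codimension one and fail in every higher codimension.

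## 1 Introduction

A pairwise clustering method is only as well founded as its similarity. Yang, Liang, Yan, Wang and Huang [1] derive one from classification. They divide the Gaussian kernel by the geometric mean of the estimated densities at its two arguments, and show that the resulting cut bounds the error of the plug-in classifier. They also note that this similarity reduces to the Gaussian kernel on uniform data.

Their proof, however, uses a Hölder density, and data often occupy a set of lower dimension. The supplement of [1] states that the bound survives restriction to such a set, without placing conditions on the set. We show that the bound is in fact a strong geometric constraint. It fails on the Cantor set and the Sierpiński gasket. In codimension one, the similarity is asymptotically Gaussian around almost every point exactly when the distribution is rectifiable. In $\mathbb R^3$, it is asymptotically Gaussian on a totally disconnected, purely unrectifiable set of dimension one.

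Normalized similarities have been analyzed on manifolds [2] and on manifolds with singularities [3], where the geometry is assumed. The work closest to ours deduces geometry from densities. Preiss [4] proves that $\mu$ is rectifiable if $r^{-s}\mu(B(x,r))$ has a positive finite limit almost everywhere. Under the density bounds that we also assume, Tolsa and Toro [5] show that it suffices for the difference between this ratio at $r$ and at $2r$ to vanish. A Carleson condition on that difference characterizes uniform rectifiability [6], as does the weak constant density condition [7, 8].

All of these criteria compare different radii, and so force the blow-ups to satisfy $\nu(B(y,r))=cr^s$. The similarity of [1] compares nearby points at one bandwidth. It only forces the blow-ups to be *uniformly distributed* [4, 9], with an unspecified radial profile. To our knowledge, whether this implies rectifiability has not been determined. Theorems 3–5, our main results, settle the question in every dimension and codimension, in both pointwise and quantitative form.

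## 2 Formulation of the Pairwise Bound Without a Density

Let $(\mathbf x_l,\mathbf y_l)_{l=1}^n$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,Q\}$, with $Q\ge2$. Let $\mu$ be the law of $X$, $E$ its support, and $\eta^{(i)}(x)=\Pr[Y=i\mid X=x]$. Put $k_h(x)=e^{-|x|^2/2h^2}$ and $\hat f_h(x)=\frac1n\sum_lk_h(x-\mathbf x_l)$.

The plug-in classifier PI predicts a class $i$ maximizing $\sum_lk_h(x-\mathbf x_l)\mathbb 1_{\{\mathbf y_l=i\}}$, and $R(\mathrm{PI})$ is its generalization error. The pairwise bound of [1] is

$$\hat R_n=\frac1{n^2}\sum_{l,m}\mathbb 1_{\{\mathbf y_l\ne\mathbf y_m\}}\frac{k_{\tilde h}(\mathbf x_l-\mathbf x_m)}{\sqrt{\hat f_{\tilde h}(\mathbf x_l)\hat f_{\tilde h}(\mathbf x_m)}},\qquad \tilde h=\sqrt2h.$$

The normalizing constant of the kernel cancels, so $\hat R_n$ does not refer to any dimension.

**Definition 1.** *Let $f_h=k_h*\mu$ and $G_h(x,y)=k_h(x-y)/\sqrt{f_h(x)f_h(y)}$. The local and total defects of the similarity are*

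$$\delta_h(x)=\frac12\int k_h(x-y)\big(f_h(x)^{-1/2}-f_h(y)^{-1/2}\big)^2d\mu(y),\qquad D_h=\int\delta_h\,d\mu .$$

Expanding the square gives $D_h=1-\iint G_h\,d\mu\,d\mu$. Also, $2\delta_h(x)$ is the kernel-weighted mean square relative deviation of $G_h(x,\cdot)$ from the Gaussian $G_h(x,x)k_h(x-\cdot)$.

We fix $0<s\le d$ and replace the density bounds of [1] by the following assumptions, for $\mu$-a.e. $x$:

**(A)** $\liminf_{r\to0}r^{-s}\mu(B(x,r))>0$.

**(B)** $\limsup_{r\to0}r^{-s}\mu(B(x,r))<\infty$.

Balls are closed. We call $\mu$ *regular* if $c_0r^s\le\mu(B(x,r))\le C_0r^s$ for all $x\in E$ and $r\le1$. In that case, summing over annuli gives, for $x\in E$ and $h\le2$,

$$f_h(x)\asymp h^s,\qquad \delta_h(x)\asymp h^{-3s}\int k_h(x-y)\,|f_h(x)-f_h(y)|^2d\mu(y).\tag{1}$$

For integer $s$, the measure $\mu$ is *rectifiable* if countably many Lipschitz images of $\mathbb R^s$ carry it, and *purely unrectifiable* if all such images are null. A regular $\mu$ is *uniformly rectifiable* if, for some $\theta,M>0$, each $B(x,r)$ with $x\in E$ and $r\le1$ has mass at least $\theta r^s$ in an $M$-Lipschitz image of an $s$-dimensional ball of radius $r$. A function $a(x,r)\ge0$ is *Carleson* if

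$$\int_0^R\!\!\int_{B(x_0,R)}a(x,r)\,d\mu(x)\frac{dr}r\lesssim R^s\qquad(x_0\in E,\ R\le1).$$

The Appendix contains the published facts and two lemmas on which the analysis rests. The theorems are proved in the Supplement.

## 3 Generalization Bounds

### 3.1 Generalization Bound for the Plug-In Classifier

The defect is exactly what the pairwise bound omits.

**Theorem 1.** *(Error of the Plug-In Classifier) Let $\mu$ be regular and $|\eta(x)-\eta(y)|\le c_\eta|x-y|^\gamma$ on $E$, where $0<\gamma\le1$. Put $g=1-|\eta|^2$, $\sigma=\sqrt{\log n/(nh^s)}$ and $\varepsilon=\sigma+c_\eta h^\gamma$. If $h\le1$, $n$ is large and $\sigma$ is small, then with probability at least $1-1/n$,*

$$\hat R_n=\int g\,(1-\delta_{\tilde h})\,d\mu+O(\varepsilon),\tag{2}$$

$$R(\mathrm{PI})\le\hat R_n+(1-1/Q)D_{\tilde h}+O(\varepsilon).\tag{3}$$

*All constants depend only on $s,c_0,C_0,Q,\gamma$. For $\eta^{(i)}\equiv1/Q$, (3) is an equality with error $O(\sigma)$.*

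#### 3.1.1 Connection to Dimension

**Theorem 2.** *Assume (A) and (B). If $s$ is not an integer, there are $\Lambda>1$ and $c>0$ such that $\int_{h/\Lambda}^{\Lambda h}D_t\,dt/t\ge c$ for all small $h$. If $d-1<s<d$, then $\liminf_{h\to0}D_h>0$.*

Consider the natural measure on the Cantor set, the Koch curve or the Sierpiński gasket, with uniform labels. The error then exceeds $\hat R_n$ by a constant, with probability tending to one, along every bandwidth sequence with $h\to0$ and $\sigma\to0$.

### 3.2 Connection to Rectifiability

**Theorem 3.** *(Pointwise Characterization) Assume (A) and (B) with $s=d-1\ge1$. Then $\mu$ is rectifiable if and only if $\lim_{h\to0}\delta_h(x)=0$ for $\mu$-a.e. $x$. Moreover, $\mu$ is rectifiable if $\int_0^1D_h\,dh/h<\infty$.*

**Theorem 4.** *(Quantitative Characterization) Let $\mu$ be regular with $s=d-1\ge1$. Then $\mu$ is uniformly rectifiable if and only if $(x,h)\mapsto\delta_h(x)$ is Carleson.*

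The "only if" parts hold in every codimension. The next theorem shows that neither the codimension nor the integral condition can be relaxed in the other direction. A *rate* is a nondecreasing $\omega:(0,1]\to(0,1]$ with $\omega(0+)=0$ such that $\omega(h)/h^\gamma$ is nonincreasing for some $\gamma<1$.

**Theorem 5.** *(Sharpness) Let $s\ge1$ be an integer.*

*(a) If $d\ge s+2$, there is a regular, purely unrectifiable $\mu$ for which $\delta_h\to0$ a.e., $\delta$ is Carleson, and $D_h=O(h)$. For $s=1$ its support is totally disconnected, and $\sup_E\delta_h=O(h^{2-\epsilon})$ for every $\epsilon>0$.*

*(b) If $d=s+1$ and $\omega$ is a rate with $\int_0^1\omega(h)\,dh/h=\infty$, there is a regular, purely unrectifiable $\mu$ with $D_h=O(\omega(h))$.*

## 4 Application to the Validity of the Pairwise Bound

We say that the bound is *valid on $\mu$ with remainder $\omega$* if, for every Lipschitz $\eta$,

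$$R(\mathrm{PI})\le\hat R_n+O(\sigma+\omega(h))$$

with probability at least $1-1/n$ throughout the range of Theorem 1. For regular $\mu$ and a rate $\omega$, this is equivalent to $D_h=O(\omega(h))$. Sufficiency is (3). For necessity, take uniform labels and let $n\to\infty$ with $h$ fixed. Theorems 2, 3 and 5 now answer our question.

**Corollary 1.** *For every rate $\omega$, the regular distributions on which the bound is valid with remainder $\omega$ are described by Table 1.*

Table 1: What validity of the pairwise bound implies.

| Dimension | Remainder | Distributions on which the bound is valid |
|---|---|---|
| $s\notin\mathbb Z$ | any | there are none |
| $s=d-1$ | $\int_0^1\omega\,dh/h<\infty$ | all are rectifiable |
| $s=d-1$ | $\int_0^1\omega\,dh/h=\infty$ | some are purely unrectifiable |
| $s\in\{1,\dots,d-2\}$ | any | some are purely unrectifiable |

In the remaining case $s=d$, every regular distribution has a density.

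## 5 Conclusion

Without a density, the pairwise bound needs one more term, the mass lost by the normalized similarity. This term detects fractional dimension in every ambient space. It detects unrectifiability in codimension one, at a sharp rate, and can miss it entirely in higher codimension. We have not treated distributions violating (A) or (B), or the nearest neighbor similarity of [1].

## Appendix

For integer $s$, normalize Hausdorff measure $\mathcal H^s$ to give the unit ball of $\mathbb R^s$ mass 1. A *flat* measure is a positive multiple of $\mathcal H^s$ on an $s$-plane. A *cone measure* is a positive multiple of $\mathcal H^{d-1}$ on an isometric copy of $\{x_4^2=x_1^2+x_2^2+x_3^2\}\subset\mathbb R^d$, $d\ge4$.

Put $\mu_{x,r}(A)=r^{-s}\mu(x+rA)$. Its weak limits along sequences $r\to0$ are the *tangents* at $x$. With superscripts indicating the measure,

$$\delta^{\mu_{x,r}}_h(0)=\delta^\mu_{rh}(x).$$

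A measure $\nu$ is *globally regular* if $0\in\operatorname{supp}\nu$ and $\nu(B(y,r))\asymp r^s$ for all $y\in\operatorname{supp}\nu$ and $r>0$. It is *uniformly distributed* if $\nu(B(y,r))$ does not depend on $y\in\operatorname{supp}\nu$. Let $\mathcal U_s$ be the class of measures with both properties. We use the following facts.

**(F1)** [10, Ch. 14] Under (A) and (B), almost every $x$ is *typical* in the following sense. Every sequence $r_j\to0$ has a subsequence yielding a tangent. All tangents are globally regular. A tangent of a tangent, at any point of its support, is a multiple of a tangent at $x$.

**(F2)** [10, Chs. 14, 16] Under (A) and (B), all tangents are flat at $\mu$-a.e. point of a Lipschitz image of $\mathbb R^s$.

**(F3)** [9] A nonzero uniformly distributed Radon measure is a multiple of $\mathcal H^k$ on a real analytic variety, for an integer $k$. Hence $\mathcal U_s=\emptyset$ for $s\notin\mathbb Z$.

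**(F4)** [11] If $\nu\neq0$ and $\nu(B(y,r))=cr^{d-1}$ for all $y\in\operatorname{supp}\nu$ and $r>0$, then $\nu$ is flat or a cone measure.

**Lemma 1.** *(Continuity of the Defect) Let $\nu_j\to\nu$ weakly, with $\nu$ globally regular and $\nu_j(B(0,R))\le CR^s$ for $R\ge1$. Then $f_h^{\nu_j}(x)\to f^\nu_h(x)$ and $\delta_h^{\nu_j}(x)\to\delta_h^\nu(x)$ locally uniformly in $(x,h)$. If also $\int_{1/\Lambda}^\Lambda\delta_h^{\nu_j}(0)\,dh/h\to0$ for every $\Lambda>1$, then $\nu\in\mathcal U_s$.*

*Proof.* The growth bound controls the Gaussian tails, so $f_h^{\nu_j}\to f_h^\nu>0$ locally uniformly. On a cube $q$ of diameter $h$ we have $f^{\nu_j}_h\ge e^{-1/2}\nu_j(q)$, so $\int_qd\nu_j/f_h^{\nu_j}\le e^{1/2}$. Summing over cubes shows that the integrals defining $\delta$ have uniformly small tails. They therefore converge locally uniformly to a continuous limit.

Under the last hypothesis, $\delta_h^\nu(0)=0$ for all $h$, so each $f_h^\nu$ is constant on $\operatorname{supp}\nu$. Uniqueness of the Laplace transform shows that $\nu$ is uniformly distributed. ∎

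The next lemma adapts the moment computation of [4, 11].

**Lemma 2.** *(Blow-Ups in Codimension One) Every $\nu\in\mathcal U_{d-1}$ is a cone measure, or a multiple of $\mathcal H^{d-1}$ on one hyperplane or on two parallel hyperplanes.*

*Proof.* Let $s=d-1$, $\Sigma=\operatorname{supp}\nu$ and $I(t)=\int e^{-t|y|^2}d\nu\asymp t^{-s/2}$. Let $\mathbb E_t$ denote expectation under $e^{-t|y|^2}\nu/I(t)$, and put $\Gamma_t=2t\,\mathbb E_t[yy^\top]$. Since

$$\int_t^1\operatorname{tr}\Gamma_u\,\frac{du}u=2\log\frac{I(t)}{I(1)}=s\log\frac1t+O(1),$$

there are $t_j\to0$ with $\operatorname{tr}\Gamma_{t_j}\le d-\frac12$.

For $x\in\Sigma$, uniform distribution gives $\mathbb E_te^{2t\langle x,y\rangle}=e^{t|x|^2}$. The exponential moments of $\sqrt t|y|$ are bounded in $t$, so Taylor expansion yields

$$P_t(x):=2\langle x,\mathbb E_ty\rangle+\langle(\Gamma_t-\mathrm{Id})x,x\rangle=O_x(\sqrt t).$$

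The coefficient norms of the $P_{t_j}$ are bounded below. Normalizing and passing to a subsequence, we obtain a nonzero polynomial $P(x)=\langle Ax,x\rangle+\langle b,x\rangle$, with $A$ symmetric, that vanishes on $\Sigma$.

Suppose first that $\nabla P$ is bounded on $\Sigma$. Then so are $Ax$, $\langle Ax,x\rangle$ and $\langle b,x\rangle$. Thus $\Sigma$ has bounded projection on $W=\operatorname{ran}A+\mathbb Rb\ne\{0\}$, and $\nu(B(0,R))\lesssim R^{d-\dim W}$ for $R\geq1$. This forces $\dim W=1$, so $\Sigma$ lies in at most two parallel hyperplanes. If $\Sigma$ meets one of them, it does so in positive measure, and hence contains it by (F3). This gives the conclusion.

Otherwise, take $x_j\in\Sigma$ with $|\nabla P(x_j)|\to\infty$. Along a subsequence, $P(x_j+\cdot)/|\nabla P(x_j)|$ tends to a nonzero linear form, and $\nu_{x_j,1}\to\nu'$. By Lemma 1, $\nu'\in\mathcal U_s$. It is supported in a hyperplane, so it is flat by (F3). For $x\in\Sigma$,

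$$f_h^\nu(x)=f_h^\nu(x_j)\to f_h^{\nu'}(0)=ch^s.$$

Hence $\nu(B(x,r))=c'r^s$, and (F4) applies. ∎

## Supplement: Proofs of the Theorems

### S.1 Proof of Theorem 1

Fix $x\in E$ and a function $|w|\le1$. The variables $k_h(x-\mathbf x_m)w(\mathbf x_m,\mathbf y_m)$ are bounded by 1 and have variance $O(h^s)$. By Bernstein's inequality, their average is within $O(h^s\sigma)$ of its mean, except with probability $n^{-4}$.

Apply this at bandwidth $\tilde h$ and $x=\mathbf x_l$, conditionally on $(\mathbf x_l,\mathbf y_l)$. Use $w=1$ and $w(y,i)=c\,h^{s/2}f_{\tilde h}(y)^{-1/2}\mathbb 1_{\{i\ne\mathbf y_l\}}$. The term $m=l$ contributes $O(1/n)=O(h^s\sigma)$. A union bound gives

$$\hat R_n=\frac1n\sum_l\int G_{\tilde h}(\mathbf x_l,y)\big(1-\eta^{(\mathbf y_l)}(y)\big)d\mu(y)+O(\sigma).$$

The summands are i.i.d. and bounded, so by Hoeffding's inequality

$$\hat R_n=\iint G_{\tilde h}(x,y)\big(1-\langle\eta(x),\eta(y)\rangle\big)d\mu\,d\mu+O(\sigma).$$

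Dropping subscripts,

$$G=\frac{k}{2f(x)}+\frac k{2f(y)}-\frac k2\big(f(x)^{-1/2}-f(y)^{-1/2}\big)^2,$$

and each term is $O(h^{-s}k)$. In the three terms, replace $1-\langle\eta(x),\eta(y)\rangle$ by $g(x)$, $g(y)$ and $g(x)$ respectively. The cost is $O(c_\eta h^\gamma)$, which proves (2).

The same Bernstein bound shows that, at each fixed $x\in E$, the kernel estimate of $\eta(x)$ has error $O(\varepsilon)$ except with probability $O(n^{-4})$. By Fubini's theorem and Markov's inequality, with probability $1-O(n^{-3})$ this holds outside a set of $\mu$-measure $1/n$. Since $1-\max_i\eta^{(i)}\le g$, we get $R(\mathrm{PI})\le\int g\,d\mu+O(\varepsilon)$. Now (3) follows from $g\le1-1/Q$. For uniform labels, $R(\mathrm{PI})=g=1-1/Q$. ∎

### S.2 Proof of Theorem 2

If the first assertion fails, there are $h_j\to0$ with $\int_{h_j/j}^{jh_j}D_t\,dt/t\le2^{-j}$. Then $\int_{1/j}^j\delta_{th_j}(x)\,dt/t\to0$ for almost every $x$. At a typical such point, Lemma 1 produces a member of $\mathcal U_s$, contradicting (F3).

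Now let $d-1<s<d$ and suppose $D_{h_j}\to0$ with $h_j\to0$. In the same way we obtain a globally regular $\nu$ with $\delta_1^\nu(0)=0$. The real analytic function $f_1^\nu$ is then constant on a set of Hausdorff dimension $s>d-1$, so it is a positive constant on $\mathbb R^d$. But $\int_{B(0,R)}f_1^\nu\,dx=O(R^s)$ as $R\to\infty$, a contradiction. ∎

### S.3 Proof of Theorem 3

If $\mu$ is rectifiable, then $\delta_h\to0$ a.e. by (F1), (F2) and Lemma 1. Conversely, suppose that $\delta_h(x)\to0$ a.e., or that $\int_0^1\delta_h(x)\,dh/h<\infty$ a.e. By Lemma 1, at almost every point all tangents lie in $\mathcal U_s$.

**Step 1: no tangent is a cone measure.** This is a connectedness argument in the manner of [4]. Define

$$\beta(\nu)=\min_{|e|=1,\ a,b\in[-1,1]}\int\min\big(|\langle e,y\rangle-a|,|\langle e,y\rangle-b|\big)(1-|y|)_+\,d\nu(y).$$

This functional is weakly continuous. Among the measures of Lemma 2 it is positive exactly on the cone measures, which give no mass to hyperplanes.

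Fix a typical $x$ whose tangents lie in $\mathcal U_s$. If $\nu$ is a cone tangent, then as $r\to\infty$, $\nu_{0,r}$ tends to a cone measure with vertex 0. Its multiplicative constant is bounded below by (A). So there is $\epsilon>0$ such that $\lim_{r\to\infty}\beta(\nu_{0,r})\ge2\epsilon$ for every cone tangent $\nu$ at $x$.

Suppose that one exists. The continuous function $\phi(r)=\beta(\mu_{x,r})$ then has $\limsup_{r\to0}\phi\ge2\epsilon$. It has $\liminf_{r\to0}\phi=0$, by (F1) applied at a smooth point of the cone. Choose $R_j\to0$ with $\phi(R_j)\to0$, and let $r_j$ be the largest $r<R_j$ with $\phi(r)=\epsilon$.

Along a subsequence, $\mu_{x,r_j}\to\nu$ and $R_j/r_j\to\rho\in[1,\infty]$. Since $\beta(\nu)=\epsilon$, $\nu$ is a cone measure. If $\rho<\infty$, then $\beta(\nu_{0,\rho})=0$. If $\rho=\infty$, then $\beta(\nu_{0,r})\le\epsilon$ for all $r\ge1$. Both are impossible.

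**Step 2: rectifiability.** The Marstrand–Mattila criterion [10, Ch. 16] requires flat tangents, and pairs of hyperplanes have not been excluded. We modify its cylinder argument so that it only needs each tangent to *contain* a hyperplane through the origin.

Suppose $\mu$ is not rectifiable. After removing a rectifiable set of maximal measure, we find a compact $F$ with $\mu(F)>0$ such that $\mu|_F$ is purely unrectifiable and $\mu(B(x,r))\ge cr^s$ for $x\in F$, $r\le1$. Then $\mathcal H^s|_F\lesssim\mu|_F$. By the Besicovitch–Federer theorem [10, Theorem 18.1], the projection of $F$ on almost every hyperplane is $\mathcal H^s$-null.

By Step 1, at almost every $x\in F$ each tangent dominates $c\mathcal H^s$ on some hyperplane through 0. Put $a=c3^{-s}/2$. Compactness of the blow-ups gives the following property.

> (∗) For each integer $M\geq1$ and all sufficiently small $t$, there is a hyperplane $H\ni x$ with $\mu(B(y,t/3))\ge at^s$ for every $y\in H\cap B(x,Mt)$.

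Shrinking $F$ as in Egorov's theorem, we may assume that for each $M$ the threshold on $t$ is uniform over $F$.

Take a typical $\mu$-density point of $F$, to which Step 1 applies, as the origin. Choose $r_j\to0$ with $\mu_{0,r_j}\to\nu$. Then $(\mu|_F)_{0,r_j}\to\nu$ as well. Let $H_0\ni0$ be a hyperplane in $\operatorname{supp}\nu$. Choose a linear hyperplane $V$ near $H_0$, with orthogonal projection $\pi$ and unit normal $e$, such that

$$\mathcal H^s(\pi F)=0,\qquad \pi\big(H_0\cap B(0,\tfrac23)\big)\supset B_V(0,\tfrac12).$$

Let $F_j=F\cap B(0,r_j)$. For $z\in B_V(0,r_j/2)$ put $t(z)=\operatorname{dist}(z,\pi F_j)$. Then $t(z)>0$ a.e., and $\tau_j:=\max_z t(z)=o(r_j)$. Fix $M$ and let $B_j=B(0,r_j+(M+1)\tau_j)$. Since $\nu$ gives no mass to the unit sphere,

$$r_j^{-s}\mu(B_j)\to\nu(B(0,1)),\qquad r_j^{-s}\mu(B_j\setminus F_j)\to0.\tag{4}$$

Let $j$ be large, $t=t(z)>0$, and $C_z=B_j\cap\pi^{-1}B_V(z,2t)$. We claim that

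$$\mu(C_z\setminus F_j)\ge at^s\qquad\text{or}\qquad\mu(C_z)\ge Mat^s.\tag{5}$$

Take $x\in F_j$ with $|\pi x-z|=t$, put $w=(z-\pi x)/t$, and let $H$ be given by (∗). Being a hyperplane, $H$ contains a line through $x$ with unit direction $v=\alpha w+\alpha'e$, where $\alpha\ge0$.

- If $\alpha\ge1/M$, the point $y=x+(t/\alpha)v$ projects to $z$. Hence $B(y,t/3)\subset C_z\setminus F_j$.
- If $\alpha<1/M$, the $M$ disjoint balls $B(x+itv,t/3)$, $1\le i\le M$, lie in $C_z$.

This proves (5). The $5r$-covering lemma provides disjoint balls $B_V(z_i,2t(z_i))$ with $\sum_i(10t(z_i))^s\ge(r_j/2)^s$. Summing (5) over them,

$$a\,20^{-s}r_j^s\le\mu(B_j\setminus F_j)+\mu(B_j)/M.$$

By (4), $a20^{-s}\le\nu(B(0,1))/M$ for every $M$, a contradiction. ∎

### S.4 Proof of Theorem 4

**A Carleson defect implies uniform rectifiability.** Fix $\epsilon>0$. Call $(x,r)$, with $x\in E$, *good* if there is a union $U$ of at most two parallel hyperplanes such that $E\cap B(x,r)$ is within $\epsilon r$ of $U$, and $U\cap B(x,r)$ is within $\epsilon r$ of $E$. Let $Z$ be the set of pairs that are not good.

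The theorem of David and Semmes on bilateral approximation by unions of planes [7, II.3.18] gives uniform rectifiability if $\mathbb 1_Z$ is Carleson for every small $\epsilon$. Put $\Delta(x,r)=\int_{r/\Lambda}^{\Lambda r}\delta_h(x)\,dh/h$.

*Claim.* For small $\epsilon$, there are $\lambda\le\frac12$ and $\Lambda\ge3$ such that $r\le1/\Lambda$ and $\Delta(x,r)\le1/\Lambda$ imply

$$\mu\{y\in B(x,r):(y,\lambda r)\in Z\}\le\tfrac12c_0r^s\,\mathbb 1_Z(x,r).\tag{6}$$

Consider cone measures $\nu$ with constant in $[c_0,C_0]$, support $\Sigma\ni0$, and singular set $S$, which is an affine space of dimension $s-3$. Those with $\operatorname{dist}(0,S)\le2$ form a compact family, on which $\beta\ge\beta_1>0$. We take $\epsilon<\beta_1/C_0$.

By smoothness and homogeneity there is $K=K(\epsilon)$ with the following property. If $y\in\Sigma$ and $\operatorname{dist}(y,S)\ge K\lambda$, then $\Sigma$ and its tangent plane at $y$ are within $\epsilon\lambda/2$ of each other in $B(y,2\lambda)$. The compact set

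$$N=\{y\in B(0,1):\operatorname{dist}(y,S)\le K\lambda\}$$

has $\nu(N)\lesssim(K\lambda)^3$. Fix $\lambda\le\frac12$ so that $K\lambda\le1$ and $\nu(N)<c_0/2$ for all these cones. If $d\le3$, take $\lambda=\frac12$.

Suppose the claim fails at $(x_j,r_j)$ for $\Lambda=j\to\infty$. Along a subsequence, $\mu_{x_j,r_j}\to\nu$. By regularity, $\nu$ is globally regular and the supports converge locally in Hausdorff distance. By Lemma 1, $\nu\in\mathcal U_s$.

The sets on the left of (6) are nonempty, so $\nu$ is not carried by one or two hyperplanes. By Lemma 2 it is a cone measure, and the rescaled sets can accumulate only in $N$. Their rescaled masses are therefore eventually below $c_0/2$. Also $N\ne\emptyset$, so $\operatorname{dist}(0,S)\le2$ and eventually $\beta(\mu_{x_j,r_j})>C_0\epsilon$. This forces $(x_j,r_j)\in Z$. Thus (6) holds for large $j$, and the contradiction proves the claim.

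Fix $x_0\in E$ and $R\le1/\Lambda$. For $r\le R$, let

$$m(r)=\mu\{x\in B(x_0,R+2r):(x,r)\in Z\}.$$

Integrate the left side of (6) over $x\in B(x_0,R+2r)$. By Fubini's theorem the result is at least $c_0r^sm(\lambda r)$. Where the claim does not apply, the integrand is at most $C_0r^s\Lambda\Delta(x,r)$. Hence

$$m(\lambda r)\le\tfrac12m(r)+C\int_{B(x_0,3R)}\Delta(x,r)\,d\mu(x).$$

Integrating in $dr/r$, and using the Carleson hypothesis and $m\lesssim R^s$, we obtain

$$\int_{\lambda t}^Rm\,\frac{dr}r\le\frac12\int_t^Rm\,\frac{dr}r+CR^s.$$

Absorb the first term and let $t\to0$. Radii $R>1/\Lambda$ follow by covering. So $\mathbb 1_Z$ is Carleson.

**Uniform rectifiability implies a Carleson defect, in any codimension.** For $B=B(z,R)$, Tolsa [12] defines

$$\alpha_2(z,R)=\frac1{R\mu(B)^{1/2}}\inf_LW_2\big(\varphi_B\mu,\ c_L\varphi_B\mathcal H^s|_L\big).$$

Here $W_2$ is the Wasserstein distance, $\varphi_B$ is a rescaled fixed cutoff with $\mathbb 1_{2B}\le\varphi_B\le\mathbb 1_{3B}$, $L$ ranges over the $s$-planes meeting $B$, and $c_L$ equalizes the masses. He proves that $\alpha_2^2$ is Carleson if $\mu$ is uniformly rectifiable. The function $\alpha_2$ is bounded, and we set it to 1 for $R>1$.

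Let $\psi$ be radial, Lipschitz and supported in $B(0,R/2)$. For $y\in B$, the projection $y'$ of $y$ on $L$ lies in $\sqrt2B$. So $\kappa=\psi*(c_L\varphi_B\mathcal H^s|_L)(y')$ does not depend on $y$. Moving $y$ to $y'$ and then transporting the measure gives

$$|\psi*\mu(y)-\kappa|\lesssim\operatorname{Lip}(\psi)\big(R^s\operatorname{dist}(y,L)+R^{s/2}W_2\big).$$

Since $\int_B\operatorname{dist}(y,L)^2d\mu\le W_2^2$, it follows that

$$\iint_{B\times B}|\psi*\mu(x)-\psi*\mu(y)|^2d\mu\,d\mu\lesssim\operatorname{Lip}(\psi)^2R^{4s+2}\alpha_2(z,R)^2.\tag{7}$$

For $R>1$, (7) follows from $|\psi*\mu|\lesssim\operatorname{Lip}(\psi)R^{s+1}$.

Write $k_h=\sum_{j\ge0}\psi_j$, with $\psi_j\ge0$ radial, supported in $B(0,2^jh)$, and $\|\psi_j\|_\infty+h\operatorname{Lip}(\psi_j)\lesssim e^{-c4^j}$. Expand both $k_h$ and $f_h$ in (1), using $|\sum a_j|^2\le2\sum2^j|a_j|^2$. Apply (7) to the $(i,j)$ term with $R=2^{\max(i,j)+1}h$. This yields

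$$h^{-s}\int_{B(z,h)}\delta_h\,d\mu\lesssim\sum_{m\ge1}2^{-m}\alpha_2(z,2^mh)^2.$$

Integrate against $d\mu(z)\,dh/h$ over $z\in B(x_0,2r)$ and $h\le r$. The left side dominates the Carleson integral of $\delta$ on $B(x_0,r)$. The right side is $\lesssim\sum_m2^{-m}(1+m)r^s\lesssim r^s$. ∎

### S.5 Proof of Theorem 5

It suffices to construct the examples for $s=1$, in $\mathbb R^3$ and $\mathbb R^2$ respectively, with a non-flat tangent at almost every point. Indeed, $f_h$ is multiplicative under products, so (1) gives

$$\delta_h^{\mu\times\mu'}(x,z)\lesssim\delta_h^\mu(x)+\delta_h^{\mu'}(z)$$

for regular factors. Lebesgue measure on $[0,1]$ has $\delta_h(z)\lesssim\exp(-c\operatorname{dist}(z,\{0,1\})^2/h^2)$. This tends to 0 a.e., is Carleson, and has integral $O(h)$. We may therefore multiply by $[0,1]^{s-1}$ and embed in $\mathbb R^d$. Non-flat tangents persist, and (F2) gives pure unrectifiability.

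**(a)** An infinite stack of equal, equally spaced coaxial circles is uniformly distributed; see [13] for such measures. If the spacing equals the circumference, the stack has the same density at very large and very small scales. We can therefore iterate it, like an unlinked Antoine necklace, without losing regularity.

*Construction.* Let $r_j=100^{-j!}$ and $N_j=r_j/r_{j+1}$. Generation 1 is a circle of radius $r_1$. Each circle of generation $j$ has $N_j$ children of radius $r_{j+1}$. They are centered at equally spaced points of the parent and lie in its normal planes. Let $\mu_j$ be length on generation $j$. Its total mass does not depend on $j$, and normalizing does not affect $\delta$.

Matching each child with the arc of equal length around its center moves points by at most $(\pi+1)r_{j+1}$. So $\mu_j\to\mu$, and $\mu_j$ can be coupled with $\mu$, or with any later $\mu_i$, within distance $5r_{j+1}$.

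Centers of siblings are at least $2r_j\sin(\pi/N_j)\ge6r_{j+1}$ apart. By induction, distinct circles of generation $j$ are at least $4r_j$ apart. Hence $E$ is totally disconnected. For each $x\in E$, every limit of $\mu_{x,r_j}$ contains a unit circle in its support, so it is not flat.

*Regularity.* For $r_{j+1}\le r\le r_j$, separation gives $\mu(B(x,r))\le\mu_j(B(x,6r))\lesssim r$. The same argument gives $\mu_i(B(x,r))\lesssim r$ uniformly in $i,x,r$. For $x\in E$ and $20r_{j+1}\le r\le r_j$, the coupling gives $\mu(B(x,r))\ge r$. The remaining radii follow by monotonicity.

*The defect.* Given small $h$, choose $j$ with $r_{j+2}\le h^2<r_{j+1}$. Put $R=r_j$ and $\rho=r_{j+1}$. Then $R\ge h^{2/(j+1)}$, and $j\to\infty$ as $h\to0$. For $x\in E$, take $x'$ in generation $j+1$ within $5r_{j+2}$ of $x$. The coupling gives

$$f_h^\mu(x)=f_h^{\mu_{j+1}}(x')+O(h^2).$$

Circles whose parent differs from that of $x'$ are at distance at least $R$. They contribute $O(he^{-R^2/4h^2})=O(h^2/R)$.

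Parametrize the remaining circles by $p(b,\theta)=((R+\rho\cos b)e^{i\theta},\rho\sin b)$, with $\theta$ a multiple of $2\pi/N_j$, so that $x'=p(a,0)$. The distance $u=|p(a,0)-p(b,\theta)|$ satisfies

$$u^2=4\rho^2\sin^2\tfrac{a-b}2+4(R+\rho\cos a)(R+\rho\cos b)\sin^2\tfrac\theta2.$$

Let $q=4\rho^2\sin^2\frac{a-b}2+4R^2\sin^2\frac\theta2$. The number $\kappa_h=\sum_\theta\int_0^{2\pi}e^{-q/2h^2}\rho\,db$ does not depend on $x'$. For $\theta=0$ we have $q=u^2$. For $\theta\ne0$ we have $\rho\le u$ and $|q-u^2|\le3(\rho/R)u^2$, with $\rho/R\le1/100$. Thus in both cases

$$\big|e^{-u^2/2h^2}-e^{-q/2h^2}\big|\lesssim(h/R)\,e^{-u^2/8h^2}.$$

Integrating against $\mu_{j+1}$ gives $f_h^\mu=\kappa_h+O(h^2/R)$ on $E$. By (1),

$$\sup_E\delta_h\lesssim h^2/R^2\le h^{2-4/(j+1)},$$

which implies all the remaining assertions of (a).

**(b)** *Construction.* Place consecutive arcs $J_1,J_2,\dots$ of lengths $\omega(4^{-i})$ around $[0,1)=\mathbb R/\mathbb Z$. The lengths have infinite sum, so each point lies in infinitely many arcs. Let $A_i$ be the union of the first quarters of those half-open 4-adic intervals of length $4^{1-i}$ that meet $J_i$. Then $|A_i|\lesssim\omega(4^{-i})$. Put $\phi=\sum_i4^{-i}\mathbb 1_{A_i}$, and let $\mu$ be the image of Lebesgue measure under $t\mapsto(t,\phi(t))$.

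On a 4-adic interval of length $4^{-i}$, $\phi$ oscillates by at most $4^{-i}/3$. So $\mu$ is regular. If $t\in J_i$, the blow-up at $(t,\phi(t))$ and scale $4^{-i}$ dominates a bounded translate of a measure carried by

$$\big([0,1]\times[1,\tfrac43]\big)\cup\big([1,4]\times[0,\tfrac13]\big),$$

whose first marginal is Lebesgue measure on $[0,4]$. These properties pass to weak limits, and no line carries such a measure. So almost every point has a non-flat tangent.

*The defect.* By (1), $D_h\lesssim h^{-1}\int|f_h-\sqrt{2\pi}\,h|\,d\mu$. At $(t,\phi(t))$,

$$\sqrt{2\pi}\,h-f_h=\int_{u\notin[0,1)}k_h(t-u)\,du+\int_0^1k_h(t-u)\big(1-k_h(\phi(t)-\phi(u))\big)du.$$

The first term integrates to $O(h^2)$. For the second, we use

$$1-k_h(\phi(t)-\phi(u))\le\sum_i\min(1,4^{-i}/h)\,|\mathbb 1_{A_i}(t)-\mathbb 1_{A_i}(u)|$$

and $\|\mathbb 1_{A_i}(\cdot+v)-\mathbb 1_{A_i}\|_1\le2|A_i|\min(1,4^i|v|)$. Together these give

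$$D_h\lesssim h+\sum_i\omega(4^{-i})\min(4^{-i}/h,\ 4^ih).$$

We have $\omega(4^{-i})\le\omega(h)$ when $4^{-i}\le h$, and $\omega(4^{-i})\le\omega(h)(4^ih)^{-\gamma}$ otherwise. Since $\gamma<1$, both parts of the sum are geometric, and $D_h\lesssim\omega(h)$. ∎

## References

[1] Y. Yang, F. Liang, S. Yan, Z. Wang and T. S. Huang. On a theory of nonparametric pairwise similarity for clustering: connecting clustering to classification. *NIPS*, 2014.

[2] M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *JMLR* 8, 2007.

[3] M. Belkin, Q. Que, Y. Wang and X. Zhou. Graph Laplacians on singular manifolds. arXiv:1211.6727, 2012.

[4] D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125, 1987.

[5] X. Tolsa and T. Toro. Rectifiability via a square function and Preiss' theorem. *IMRN*, 2015.

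[6] V. Chousionis, J. Garnett, T. Le and X. Tolsa. Square functions and uniform rectifiability. *Trans. AMS* 368, 2016.

[7] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

[8] X. Tolsa. Uniform measures and uniform rectifiability. *J. London Math. Soc.* 92, 2015.

[9] B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 2002.

[10] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[11] O. Kowalski and D. Preiss. Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* 379, 1987.

[12] X. Tolsa. Mass transport and uniform rectifiability. *Geom. Funct. Anal.* 22, 2012.

[13] P. Laurain and M. Petrache. Classification of uniformly distributed measures of dimension 1 in general codimension. arXiv:1905.09601, 2019.
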